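# Sharp Pointwise Maximal Leakage Guarantees of Every Order for Nash Equilibrium Computation of Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Chen, Oechtering, and Skoglund bounded the pointwise maximal leakage (PML) of Nash equilibrium (NE) computation under Laplace noise. Their guarantee is an almost-sure one, and it charges every message linearly in its sensitivity. We bound the exponential moments of the PML of every order $\alpha\ge 1$, for arbitrary priors, arbitrary update rules, and any noise with a Lipschitz log-density. Small sensitivities are charged quadratically, and the earlier theorem is recovered as $\alpha\to\infty$. We also prove a matching converse for Laplace noise when the private data enter the messages additively. In that case, for every prior and every order, a variational form of our bound equals the true leakage up to a universal factor. Its leading term is asymptotically exact whenever the leakage of order $\alpha$ dominates the maximal leakage. In a quadratic game, the resulting high-probability guarantee tends to zero while the almost-sure guarantee tends to infinity.

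## I. Introduction

In an aggregative game, each cost depends on the player's own strategy and on the average of all strategies. Distributed NE computation requires the players to exchange estimates of this average, and the estimates reveal information about the cost functions. The usual protection is to perturb every message and to certify the algorithm by differential privacy (DP) [2], [3].

DP takes no account of the prior distribution of the cost functions. Pointwise maximal leakage (PML) [4], [5], the outcome-wise version of maximal leakage [6], does. Cheng, Chen, Oechtering, and Skoglund [1] introduced PML into NE computation. Their main theorem states that the algorithm is $\epsilon$-PML under Laplace noise if
$$\inf_{\boldsymbol o,f'}\ \mathbb E_{f\sim P_F}\exp\Big(-\sum_{k}\frac{\Delta(k,f,f',\boldsymbol o)}{M^k}\Big)\ge e^{-\epsilon},$$
where $\Delta$ is the $\ell_1$ sensitivity at iteration $k$ and $M^k$ is the noise scale. This bound is set by the worst observation sequence. Over many iterations that sequence can be extremely unlikely, and the bound can be far above the leakage that occurs.

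Other PML results leave this gap open. The context-aware Laplace bounds of [9] concern the worst case for a single release, and [10] treats Gaussian models. The tail bound of [7, Theorem 3], stated for finite alphabets, is the smaller of the almost-sure bound and the maximal leakage plus $\log(1/\delta)$. Maximal leakage of iterative algorithms is bounded in [8] by a sum over iterations. In DP, advanced composition replaces sums of sensitivities by sums of squares [11], [12]. That argument compares two fixed datasets, whereas PML maximizes over all datasets after the observation is seen and compares with a mixture.

The contributions of this paper are as follows.

- We extend the theorem of [1] to every order $\alpha$ and to a wider class of noise (Theorem 1). The absolute value of each sensitivity is replaced by a Huber function, at the price of a remainder that vanishes as $\alpha\to\infty$. The bound is evaluated on the observed sequence, so the sensitivities need not be uniformly bounded.
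- For Laplace noise, we give a variational bound for every algorithm (Theorem 2). For additive algorithms, we prove a matching lower bound for every prior and every order (Theorem 3). The constants do not depend on the order, the horizon, or the number of players.
- We show that the constant of [1] is exactly the almost-sure leakage of an additive algorithm, so it cannot be lowered there. At each finite order, its ratio to our bound can be arbitrarily large (Section V).

The proofs use several earlier ideas. Prior averages of exponentiated distances were used to bound mutual information by Haussler and Opper [15]. Lemma 2 combines PAC-Bayesian chaining [17], path-dependent majorizing measures [18], and the truncated distances of the theory of Bernoulli processes [19], [20]; see [21] for a rate-distortion treatment of the latter. Lemma 4 follows the plan of Mourtada's characterization of the Gaussian minimax regret [16]. Approximating a log-partition function by a product-measure problem, up to a Rademacher width, is familiar from nonlinear large deviations [22]. Lemma 3 uses Maurey's sampling method [23].

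Section II gives the model and the privacy definitions. Section III presents the guarantees, and Section IV compares them with the true leakage. Section V works out an example, and Section VI concludes. The proofs are in the Appendix.

*Notations:* Logarithms are natural, $[N]=\{1,\dots,N\}$, $u_+=\max\{u,0\}$, and $y_{<j}=(y_1,\dots,y_{j-1})$. We write $D$ for relative entropy, $I$ for mutual information, and $H$ for differential entropy. The symbol $\mathbb E_f$ denotes the average over $f\sim P_F$, and suprema over cost profiles are essential suprema under $P_F$. All spaces are standard Borel.

## II. Problem Formulation and Privacy Definitions

### A. Game Model and NE Computation

We use the model of [1]. Player $i\in[N]$ has a strategy $x_i\in\mathbb R^n$, possibly constrained, and a private cost $f_i$ that depends on $x_i$ and on $\bar x=\frac1N\sum_l x_l$. The profile $F=(F_1,\dots,F_N)\in E_f$ has an arbitrary prior $P_F$. From fixed initial values, algorithm $\mathcal A$ performs, for $k=0,\dots,T$,
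$$o_i^k=v_i^k+\zeta_i^k,\qquad x_i^{k+1}=h_x^k(x_i^k,v_i^k,f_i),\qquad v_i^{k+1}=h_v^k(v_i^k,x_i^{k+1},x_i^k,o^k).$$
The maps $h_x^k,h_v^k$ are measurable and include the stepsizes. The adversary sees all messages $\boldsymbol o=\{o_i^k\}$.

The coordinates of $\zeta_i^k/M^k$ are independent of each other and of $F$. They have a positive density $\varphi$ such that **$\log\varphi$ is $1$-Lipschitz**. This covers the logistic and Cauchy densities, as well as the Laplace density $\varphi(z)=e^{-|z|}/2$ used in [1]. It implies $\varphi\le 1/2$.

List the $m=nN(T+1)$ coordinates of the vectors $o_i^k/M^k$ in chronological order as $y=(y_1,\dots,y_m)$. The matching coordinate of $v_i^k/M^k$ is a measurable function $\theta_j(f,y)$ that depends on $y$ only through $y_{<j}$. The conditional and marginal densities of the normalized observation $O$ are
$$p_f(y)=\prod_{j=1}^m\varphi\big(y_j-\theta_j(f,y)\big),\qquad p(y)=\mathbb E_f\,p_f(y).\tag{1}$$
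The signed sensitivities are $d_j(f,f',y)=\theta_j(f,y)-\theta_j(f',y)$. In the notation of [1], $\sum_j|d_j|=\sum_k\Delta(k,f,f',\boldsymbol o)/M^k$.

### B. Pointwise Maximal Leakage

By [5, Theorem 3], the PML from $F$ to $y$ is
$$\ell(F\to y)=\log\sup_{f'}\frac{p_{f'}(y)}{p(y)}.\tag{2}$$

**Definition 1 (Leakage of order $\alpha$).** For $\alpha\in[1,\infty)$, let
$$\mathcal L_\alpha=\frac1\alpha\log\mathbb E\,e^{\alpha\,\ell(F\to O)},\qquad \mathcal L_\infty=\operatorname{ess\,sup}\ell(F\to O).\tag{3}$$

Exponential means of this kind are a standard device [13], [14]. The quantity $\mathcal L_\alpha$ is nondecreasing in $\alpha$ and tends to $\mathcal L_\infty$. The endpoint $\mathcal L_1$ is the maximal leakage, and $\mathcal A$ is $\epsilon$-PML exactly when $\mathcal L_\infty\le\epsilon$. The next lemma, proved in Appendix B, relates the finite orders to tail guarantees.

**Lemma 1.** Let $\alpha\in[1,\infty)$.

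(1) For every randomized post-processing $Z$ of $O$ and every $\delta\in(0,1)$,
$$\mathbb P\Big[\ell(F\to Z)>\mathcal L_\alpha+\tfrac1\alpha\log\tfrac1\delta\Big]\le\delta .$$

(2) If $\mathbb P[\ell(F\to O)>\epsilon+\frac1{2\alpha}\log\frac1\delta]\le\delta$ for all $\delta\in(0,1)$, then $\mathcal L_\alpha\le\epsilon+\frac1\alpha\log2$.

Part (1) bounds the PML envelope of [7]. The bound in [7, Theorem 3] corresponds to the two orders $1$ and $\infty$.

### C. The Almost-Sure Guarantee

In our notation, the result to be improved reads as follows.

**Proposition 1 ([1, Theorem 1]).** Under Laplace noise, $\mathcal L_\infty\le\epsilon_0$, where
$$\epsilon_0=\sup_y\sup_{f'}\Big\{-\log\mathbb E_f\exp\Big(-\sum_j|d_j(f,f',y)|\Big)\Big\}.\tag{4}$$

## III. Privacy Guarantee of Every Order

The maximizer in (2) depends on the whole observation sequence. We first introduce a quantity that measures the cost of this dependence. Let
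$$\psi_0(u)=\min\{u^2,|u|\},\qquad \psi_t(u)=\min\{t^2u^2,1\}\quad(t\ge1).$$

A *reference family* consists of probability measures $\mu_t$, $t\in\{0\}\cup[1,\infty)$, on a space $E'$, together with measurable functions $\theta_j(c,y)$ of $c\in E'$ and $y_{<j}$. The analyst chooses it in advance. One valid choice is $E'=E_f$ and $\mu_t=P_F$. With $d_j(c,f,y)=\theta_j(c,y)-\theta_j(f,y)$, define
$$\Phi_t(f,y)=-\log\int e^{-\sum_j\psi_t(d_j(c,f,y))}\mu_t(dc),\qquad \gamma_s(f,y)=\sum_{r\ge0}\frac{\Phi_{2^rs}(f,y)}{2^rs}\quad(s\ge1).\tag{5}$$
Since $\psi_t\le1$ for $t\ge1$, we always have $0\le\gamma_s\le2m/s$.

The following lemma controls a martingale evaluated at a profile chosen in hindsight. Its proof is in Appendix C.

**Lemma 2.** Let $Y\in\mathbb R^m$, $F'\in E_f$, and $W$ have any joint law, where $W$ has a component $C_0\in E'$. Let $\kappa_j$ be the conditional law of $Y_j$ given $(W,Y_{<j})$. Let $X_j(w,z)$ be a measurable function that is $1$-Lipschitz in $w$ and may also depend on $(W,Y_{<j})$. Put $w_j=\theta_j(F',Y)$, suppose that $X_j(w_j,Y_j)$ is integrable, and set
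$$\Xi=\mathbb E\sum_j\Big[X_j(w_j,Y_j)-\int X_j(w_j,z)\,\kappa_j(dz)\Big].$$
Whenever the right-hand side below is finite, $\Xi$ is well defined and satisfies the stated bound.

(1) $|\Xi|\le9\,\mathbb E\sum_j\psi_0(d_j(C_0,F',Y))+18\,\mathbb E\gamma_2(F',Y)$.

(2) If $s\ge1$ and $|X_j(w,z)-X_j(w',z)|\le2/s$ for all $j,w,w',z$, then
$$|\Xi|\le\frac9s\,\mathbb E\sum_j\psi_s(d_j(C_0,F',Y))+18\,\mathbb E\gamma_{2s}(F',Y).$$

Let $\chi_\alpha$ be the Huber function
$$\chi_\alpha(u)=\frac\alpha2\min\{u^2,\alpha^{-2}\}+\big(|u|-\alpha^{-1}\big)_+\ \le\ \min\Big\{|u|,\frac\alpha2u^2\Big\}.$$
Our first guarantee is proved in Appendix D.

**Theorem 1.** For any prior, any reference family, and any $\alpha\in[1,\infty)$, define
$$B_\alpha(y)=\sup_{f'}\Big\{-\log\mathbb E_f\exp\Big(-\sum_j\chi_\alpha\big(d_j(f,f',y)\big)\Big)+18\,\gamma_\alpha(f',y)\Big\}.\tag{6}$$
Then
$$\mathbb E\exp\big(\alpha[\ell(F\to O)-B_\alpha(O)]\big)\le1.\tag{7}$$
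In particular, $\mathcal L_\alpha\le\sup_yB_\alpha(y)$, and $\ell(F\to O)\le B_\alpha(O)+\frac1\alpha\log\frac1\delta$ with probability at least $1-\delta$.

Since $B_\alpha\le\epsilon_0+36m/\alpha$, letting $\alpha\to\infty$ gives $\mathcal L_\infty\le\epsilon_0$. Thus Theorem 1 contains Proposition 1 and extends it to every admissible noise density.

For parametric costs, Theorem 1 gives a bound in which the horizon does not appear. The proof is in Appendix E.

**Corollary 1.** Suppose that the profiles are indexed by $f\in[0,1]^{n_0}$ and that $\sum_jd_j(f,f',y)^2\le\sigma^2\|f-f'\|_2^2$ for all $f,f',y$, where $\sigma>0$. Then, for every prior,
$$\mathcal L_\alpha\le n_0\Big(\frac{\alpha\sigma^2}2+114\,\sigma\Big).$$
Moreover, for any post-processing $Z$ of $O$, with probability at least $1-\delta$,
$$\ell(F\to Z)\le n_0\Big(\frac{\sigma^2}2+114\,\sigma\Big)+\sigma\sqrt{2n_0\log(1/\delta)} .$$

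**Remark 1.** These bounds also hold in the individual view of [1], for any correlation among the players, because $\ell(F_i\to y)\le\ell(F\to y)$.

Theorem 1 uses only the magnitudes of the sensitivities. To obtain a bound that is tight uniformly in $\alpha$, we also use their signs. Let the noise be Laplace, write $a=\alpha-1$, and put $g(u,z)=|z-u|-|z|$. For $\alpha>1$ and a law $\nu$ on $\mathbb R$ with finite mean, define
$$\Lambda_\alpha(\nu)=\frac1a\log\int\varphi(z)\exp\Big(a\int g(u,z)\,\nu(du)\Big)dz.\tag{8}$$
Set $\Lambda_\alpha(\nu)=\infty$ for all other laws. The following properties are proved in Appendix F.

**Lemma 3.** We have $\frac13\int\psi_0\,d\nu\le\Lambda_\alpha(\nu)\le\int|u|\,\nu(du)$. If $\hat\nu$ is the empirical law of $L$ independent samples from $\nu$, then
$$\mathbb E\Lambda_\alpha(\hat\nu)\le(1+12a/L)\,\Lambda_\alpha(\nu).$$

For a law $\rho$ on $E_f$, let $\rho_j^{f',y}$ be the law of $d_j(f,f',y)$ when $f\sim\rho$. Define $R_1=0$ and
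$$R_\alpha=\frac{\alpha-1}\alpha\,\sup_y\sup_{f'}\inf_\rho\Big\{D(\rho\|P_F)+\sum_j\Lambda_\alpha\big(\rho_j^{f',y}\big)\Big\},\tag{9}$$
$$\Gamma=\inf_{\text{reference families}}\ \sup_y\sup_f\big\{\Phi_0(f,y)+\gamma_2(f,y)\big\}.\tag{10}$$
The inner problem in (9) is convex in $\rho$. If $\Lambda_\alpha(\nu)$ is replaced by its upper bound $\int|u|\,d\nu$, its value becomes the expression in braces in (4). Hence $R_\alpha\le\epsilon_0$. The next theorem is proved in Appendix G.

**Theorem 2.** Suppose that the noise is Laplace. For any prior, any $\alpha\in[1,\infty)$, and any $\eta\in(0,1]$,
$$\mathcal L_\alpha\le(1+\eta)R_\alpha+\frac{48}\eta\,\Gamma .$$

## IV. Comparison between the Guarantee and the True Leakage

The noise is Laplace throughout this section.

### A. For Additive Algorithms

**Definition 2.** Algorithm $\mathcal A$ is *additive* if $\theta_j(f,y)=\vartheta_j(f)+\theta_j^0(y_{<j})$ for some measurable $\vartheta_j$ and $\theta_j^0$.

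An additive algorithm may feed past messages back into its updates, as long as the sensitivities do not depend on them. This holds for the updates of [2], and for those of [3] without constraints, in every quadratic game whose private data are the linear coefficients of the costs.

We first show that the term $\Gamma$ is unavoidable. The proof is in Appendix H.

**Lemma 4.** There is a universal constant $C_1$ such that $\Gamma\le C_1\mathcal L_1$ for every additive algorithm and every prior.

The leakage of every order is then determined as follows. The proof is in Appendix I.

**Theorem 3.** There are universal constants $c,C>0$ such that the following statements hold for every additive algorithm and every prior.

(1) $\mathcal L_\infty=\epsilon_0$.

(2) For all $\alpha\in[1,\infty)$,
$$c\,(R_\alpha+\Gamma)\le\mathcal L_\alpha\le48\,(R_\alpha+\Gamma).$$

(3) If $\mathcal L_1<\infty$, then for all $\alpha\in[1,\infty)$ and $\eta\in(0,1]$,
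$$|\mathcal L_\alpha-R_\alpha|\le\eta R_\alpha+\frac C\eta\,\mathcal L_1 .$$

Part (2) holds instance by instance. No analysis of an additive algorithm, under any prior and at any order, can improve on Theorem 2 by more than a universal factor. Part (3) identifies the leading constant: along any sequence of instances and orders with $\mathcal L_\alpha/\mathcal L_1\to\infty$, we have $\mathcal L_\alpha/R_\alpha\to1$.

### B. For General Algorithms

Without additivity we have a weaker converse, of the type used in [15]. It shows that a quadratic charge for small sensitivities is necessary for every algorithm. Its proof is in Appendix J.

**Proposition 2.** For every algorithm and every prior, with probability at least $1-\delta$ over $(F,O)$,
$$\ell(F\to O)\ge-\frac12\log\mathbb E_f\exp\Big(-\frac1{12}\sum_j\psi_0\big(d_j(f,F,O)\big)\Big)-\frac12\log\frac1\delta .$$

## V. Example in a Quadratic Game

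Let the strategies be scalar and unconstrained. Let player $i$ have pseudo-gradient $2x_i+\bar x-\beta_i$, where the private vector $\beta$ is uniform on $[0,1]^N$. Use Laplace noise and the update of [2] on the complete graph with a constant stepsize:
$$x_i^{k+1}=x_i^k-\lambda(2x_i^k+v_i^k-\beta_i),\qquad v_i^{k+1}=\frac1N\sum_lo_l^k+x_i^{k+1}-x_i^k .$$
By induction, $v_i^k$ equals $c_k\beta_i$ plus a function of the earlier messages, so the algorithm is additive. Here $c_0=0$. For $k\ge1$, $c_k$ is a polynomial in $\lambda$ of the form $\lambda+O(\lambda^2)$, so $c_k\ne0$ for all $k\ge1$ outside a countable set of stepsizes.

Take $M^k=|c_k|\sqrt T/\sigma$ for $1\le k\le T$. Then
$$\sum_j|d_j|=\sigma\sqrt T\,\|\beta-\beta'\|_1,\qquad\sum_jd_j^2=\sigma^2\|\beta-\beta'\|_2^2 .$$
The supremum in (4) is attained at a corner of the cube, which gives
$$\epsilon_0=N\log\frac{\sigma\sqrt T}{1-e^{-\sigma\sqrt T}}.$$
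Each scalar message with $k\ge1$ has conditional maximal leakage $\log(1+\sigma/(2\sqrt T))$.

Set $\sigma=T^{-1/4}$, fix $N$ and $\delta$, and let $T\to\infty$. The guarantees that hold with probability $1-\delta$ compare as follows.

| Method | Bound on $\ell(F\to O)$ |
|---|---|
| Almost-sure bound of [1] | at least $\frac N4\log T$ |
| Maximal leakage summed over messages, plus $\log(1/\delta)$ | asymptotic to $\frac N2T^{1/4}$ |
| Envelope bound of [7], given the exact $\mathcal L_1$ | at least $\log(1/\delta)$ for large $T$ |
| Corollary 1 | $O\big((N+\sqrt{N\log(1/\delta)})\,T^{-1/4}\big)$ |

Only the last bound tends to zero. It also holds for every correlated prior on the cube.

## VI. Conclusion and Discussion

We have bounded the PML of NE computation at every order, for arbitrary priors and update rules. The guarantee of [1] is the limit of infinite order. For additive algorithms with Laplace noise, the variational bound matches the true leakage at all orders up to a universal factor, and its leading term has the exact constant.

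The matching converse is not proved for non-additive algorithms, where only Proposition 2 is available. Gaussian noise is outside our assumptions, and the numerical constants have not been optimized. Choosing stepsizes and noise scales for the best accuracy under (6) is a natural next problem.

## Appendix

### A. Standard Facts

**(F1)** For probability measures $\rho,\mu$ and a $\rho$-integrable cost $V$,
$$-\log\int e^{-V}d\mu\le D(\rho\|\mu)+\int V\,d\rho .$$
If $V$ is finite and bounded below, equality holds for the Gibbs law $\rho\propto e^{-V}\mu$.

**(F2)** If $\rho$ is the conditional law of $W$ given $Y$ and possibly further variables, then $I(Y;W)\le\mathbb ED(\rho\|\mu)$ for every fixed $\mu$.

**(F3)** Let $Y$ be bounded, with $H(Y)$ and $I(Y;W)$ finite. With $\kappa_j$ as in Lemma 2, $H(Y)=I(Y;W)+\sum_j\mathbb EH(\kappa_j)$. Also, $H(\kappa)+\int\log U\,d\kappa\le\log\int U(z)\,dz$ for a positive function $U$.

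A *level-$t$ draw for $F'$* is a variable $C$ whose conditional law, given all variables constructed so far, is the Gibbs law $\rho$ associated with $\Phi_t(F',Y)$. Its *costs* are $K=\mathbb ED(\rho\|\mu_t)$ and $\Omega=\mathbb E\sum_j\psi_t(d_j(C,F',Y))$. By (F1),
$$K+\Omega=\mathbb E\Phi_t(F',Y).\tag{11}$$

Now let $\varphi$ be the Laplace density. Write $g(u,z)=|u|-\omega(u,z)$, where $\omega(u,z)=2\min\{|u|,|z|\}\mathbf 1\{uz>0\}$. Direct calculation gives
$$0\le\omega\le2|z|,\qquad\omega^2\le4\psi_0(u)(1+|z|),\qquad\int g(u,z)\varphi(z)\,dz=|u|-1+e^{-|u|}\in\Big[\frac{\psi_0(u)}3,\psi_0(u)\Big].\tag{12}$$
Since $x-\log(1+x)\ge x^2/(2+2x)$ for $x\ge0$, we also have
$$\int\sqrt{\varphi(z)\varphi(z-u)}\,dz=\Big(1+\frac{|u|}2\Big)e^{-|u|/2}\le e^{-\psi_0(u)/12}.\tag{13}$$

**(F4)** Call a density $q$ *contracted* if $q/\varphi$ is nonincreasing in $|z|$ on each open half-line. Under such a density, $|z|$ is stochastically dominated by a standard exponential variable. This follows from Chebyshev's association inequality on each half-line.

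### B. Proof of Lemma 1

(1) By (2), $P_{F|O}\le e^{\ell(F\to O)}P_F$ as measures. Averaging given $Z$ yields $e^{\ell(F\to Z)}\le\mathbb E[e^{\ell(F\to O)}\mid Z]$. Jensen's inequality gives $\mathbb Ee^{\alpha\ell(F\to Z)}\le e^{\alpha\mathcal L_\alpha}$, and Markov's inequality gives the claim.

(2) The hypothesis says that $\mathbb P[e^{\alpha(\ell-\epsilon)}>t]\le t^{-2}$ for $t>1$. Hence $\mathbb Ee^{\alpha(\ell-\epsilon)}\le2$. $\square$

### C. Proof of Lemma 2

Put $s=1$ in case (1). Let $t_r=2^rs$ and
$$\xi_j(w)=X_j(w,Y_j)-\int X_j(w,z)\,\kappa_j(dz).$$
The finiteness assumption makes $X_j(\theta_j(C_0,Y),Y_j)$ integrable. Hence $\xi_j$ is well defined and $2$-Lipschitz, and $\mathbb E\xi_j(\theta_j(C_0,Y))=0$. In case (2), its oscillation is at most $4/s$.

Fix a depth $\bar r$. For $1\le r\le\bar r$, let $C_r$ be a level-$t_r$ draw for $F'$, with costs $K_r,\Omega_r$. Put $\Omega_0=\mathbb E\sum_j\psi_s(d_j(C_0,F',Y))$.

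**Step 1: A chain with bounded steps.** Let $w_j^r=\theta_j(C_r,Y)$ and $e_j^r=|w_j^r-w_j|$. Let $b_j^r$ be the projection of $w_j^r-w_j^{r-1}$ onto $[-3/t_r,3/t_r]$. Define $\tilde w_j^0=w_j^0$ and $\tilde w_j^r=\tilde w_j^{r-1}+b_j^r$. Then
$$(t_rb_j^r)^2\le9\big[\psi_{t_r}(e_j^r)+\psi_{t_{r-1}}(e_j^{r-1})\big].\tag{14}$$
This is clear if either term in the bracket equals $1$. Otherwise it follows from $t_r|b_j^r|\le t_re_j^r+2t_{r-1}e_j^{r-1}$.

To bound the end of the chain, let $r$ be the first index with $e_j^r>1/t_r$. No projection is active before that index. There are three cases.

- If there is no such index, then $|w_j-\tilde w_j^{\bar r}|\le1/t_{\bar r}$.
- If $r\ge1$, then $|w_j-\tilde w_j^{\bar r}|\le e_j^{r-1}+\sum_{i\ge r}3/t_i\le8/t_r=8\psi_{t_r}(e_j^r)/t_r$.
- If $r=0$, then in case (1), $|\xi_j(w_j)-\xi_j(\tilde w_j^{\bar r})|\le2(e_j^0+3)\le8\psi_0(e_j^0)$. In case (2), this difference is at most $4/s=4\psi_s(e_j^0)/s$.

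Let $\Theta=\mathbb E\sum_j\psi_0(e_j^0)$ in case (1) and $\Theta=\Omega_0/s$ in case (2). In both cases $\Omega_0/s\le\Theta$, and
$$\mathbb E\sum_j\big|\xi_j(w_j)-\xi_j(\tilde w_j^{\bar r})\big|\le8\Theta+16\sum_{r=1}^{\bar r}\frac{\Omega_r}{t_r}+\frac{2m}{t_{\bar r}}.\tag{15}$$

**Step 2: One link.** Let $S_r=\sum_j[\xi_j(\tilde w_j^r)-\xi_j(\tilde w_j^{r-1})]$. Replace $(C_1,\dots,C_r)$ by a deterministic tuple $c$. Then $\tilde w_j^{r-1}$ and $b_j^r$ are functions of $(W,Y_{<j})$. Given these variables, the $j$th summand has mean zero and lies in an interval of length $2|b_j^r|$. By Hoeffding's lemma, for every real $\lambda$,
$$\mathbb E\exp\Big(\lambda S_r(c)-\frac{\lambda^2}2\sum_jb_j^r(c)^2\Big)\le1 .$$
Integrate over $c$ with respect to $\mu_{t_1}\otimes\dots\otimes\mu_{t_r}$. Applying (F1) conditionally on $(Y,F',W)$, and then Jensen's inequality, we obtain
$$\lambda\,\mathbb ES_r\le\frac{\lambda^2}2\,\mathbb E\sum_j(b_j^r)^2+\sum_{i=1}^rK_i .$$
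With $\lambda=\pm t_r/9$ and (14), this becomes
$$|\mathbb ES_r|\le\frac1{t_r}\Big[\frac{\Omega_r+\Omega_{r-1}}2+9\sum_{i=1}^rK_i\Big].$$

**Step 3: Summation.** Sum over $r$, use $\sum_{r\ge i}1/t_r=2/t_i$, and add (15):
$$|\Xi|\le\Big(8+\frac14\Big)\Theta+\sum_{r=1}^{\bar r}\frac{18K_r+(16+\frac34)\Omega_r}{t_r}+\frac{2m}{t_{\bar r}} .$$
By (11), the middle sum is at most $18\,\mathbb E\gamma_{2s}(F',Y)$. Let $\bar r\to\infty$. $\square$

### D. Proof of Theorem 1

Write $\ell(y)=\ell(F\to y)$ and $a=\alpha-1$.

**Step 1: Change of measure.** Let $B:\mathbb R^m\to[0,\infty]$ be measurable. For $\varrho>1$, set
$$\mathcal Y=\{y:\|y\|_2\le\varrho,\ p(y)\ge1/\varrho,\ B(y)\le\varrho\},\qquad\mathcal Z=\int_{\mathcal Y}p\,e^{\alpha(\ell-B)}dy .$$
As $\varrho\to\infty$, $\mathcal Z$ increases to $\mathbb Ee^{\alpha[\ell(O)-B(O)]}$. It therefore suffices to bound $\mathcal Z$, and we may assume $\mathcal Z>0$.

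Let $Y$ have density $p\,e^{\alpha(\ell-B)}/\mathcal Z$ on $\mathcal Y$. On this set $0\le\ell\le\log\varrho$, so the density is bounded above and away from zero, and $H(Y)$ is finite. Fix $\tau>0$. Given $Y$, draw $F_0$ from $P_F$ conditioned on the set $\{f:p_f(Y)\ge e^{-\tau}\sup_{f'}p_{f'}(Y)\}$. Since $\log\mathcal Z=\mathbb E[\log p+\alpha\ell-\alpha B](Y)+H(Y)$, we get
$$\log\mathcal Z\le\alpha\tau+\mathbb E\big[\alpha\log p_{F_0}(Y)-a\log p(Y)-\alpha B(Y)\big]+H(Y).\tag{16}$$
The conditional law of $F_0$ is absolutely continuous with respect to $P_F$, so essential suprema over profiles apply to it. Put $w_j=\theta_j(F_0,Y)$. The variables $\log\varphi(Y_j-w_j)$ are bounded, because they are negative and their sum is at least $-\log\varrho-\tau$.

**Step 2: Conditioning.** Take $B=B_\alpha$. Given $(Y,F_0)$, draw $F_1$ from the Gibbs law $\rho$ for the cost $\sum_j\chi_\alpha(d_j(\cdot,F_0,Y))$ and the measure $P_F$. Put $K_1=\mathbb ED(\rho\|P_F)$ and $u_j=d_j(F_1,F_0,Y)$. By (F1) and (6),
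$$K_1+\mathbb E\sum_j\chi_\alpha(u_j)+18\,\mathbb E\gamma_\alpha(F_0,Y)\le\mathbb EB_\alpha(Y)<\infty.\tag{17}$$
In particular, each $u_j$ is integrable. By (F1) again,
$$-\mathbb E\log p(Y)\le K_1-\mathbb E\log p_{F_1}(Y).$$

Let $C_0$ be a level-$\alpha$ draw for $F_0$, with costs $K_0,\Omega_0$, and put $W=(F_1,C_0)$. By (F2) and (F3),
$$H(Y)\le K_1+K_0+\sum_j\mathbb EH(\kappa_j).$$
Because $F_1$ is part of $W$,
$$\mathbb E\log p_{F_1}(Y)=\mathbb E\sum_j\int\log\varphi\big(z-\theta_j(F_1,Y)\big)\kappa_j(dz).$$

**Step 3: Removing the dependence on the future.** Let $\Pi_j$ be the projection onto the interval with center $\theta_j(F_1,Y)$ and radius $1/\alpha$. Put $X_j(w,z)=\log\varphi(z-\Pi_jw)$. Then
$$\log\varphi(Y_j-w_j)\le X_j(w_j,Y_j)+(|u_j|-\alpha^{-1})_+ .$$
Lemma 2(2) with $s=\alpha$ gives
$$\mathbb E\log p_{F_0}(Y)\le\mathbb E\sum_j\Big[\int X_j(w_j,z)\kappa_j(dz)+(|u_j|-\alpha^{-1})_+\Big]+\frac{9\Omega_0}\alpha+18\,\mathbb E\gamma_{2\alpha}(F_0,Y).$$

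**Step 4: One message.** We use [12, Proposition 3.3]: if two probability densities satisfy $|\log(q/q')|\le\varepsilon$, then $\log\int q^\alpha (q')^{-a}\le\alpha a\varepsilon^2/2$. Together with (F3), it yields
$$H(\kappa_j)+\int\big[\alpha X_j(w_j,z)-a\log\varphi(z-\theta_j(F_1,Y))\big]\kappa_j(dz)\le\frac{\alpha a}2\min\{u_j^2,\alpha^{-2}\}.$$
Substituting Steps 2–4 into (16) and using $a\le\alpha$, we obtain
$$\log\mathcal Z\le\alpha\tau+\alpha\Big[K_1+\mathbb E\sum_j\chi_\alpha(u_j)+\frac{K_0+9\Omega_0}\alpha+18\,\mathbb E\gamma_{2\alpha}(F_0,Y)-\mathbb EB_\alpha(Y)\Big].$$
Since $\gamma_\alpha=\Phi_\alpha/\alpha+\gamma_{2\alpha}$, (11) and (17) show that the bracket is nonpositive. Letting $\tau\to0$ and $\varrho\to\infty$ proves (7). The other claims follow from (3) and Markov's inequality. $\square$

### E. Proof of Corollary 1

The first term in (6) is at most $\alpha n_0\sigma^2/2$. Let every $\mu_t$ be uniform on the cube. For $x'\in[0,1]$ and $s>0$,
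$$\int_0^1e^{-s^2(x-x')^2}dx\ge\int_0^1e^{-s^2x^2}dx\ge\frac1{1+s^2}.$$
The last step holds because the middle integral is at least $1-s^2/3$ for $s\le1$ and at least $2/(3s)$ for $s\ge1$. Thus $\Phi_t\le n_0\log(1+t^2\sigma^2)$ for $t\ge1$, and
$$\gamma_\alpha\le2n_0\int_0^\infty\frac{\log(1+t^2\sigma^2)}{t^2}\,dt=2\pi n_0\sigma .$$
Since $36\pi<114$, Theorem 1 gives the first claim. The second follows from Lemma 1 with $\alpha=1+\sqrt{2\log(1/\delta)/(n_0\sigma^2)}$. $\square$

### F. Proof of Lemma 3

We may assume that $\nu$ has a finite mean. The first claim follows from Jensen's inequality, (12), and $g\le|u|$.

For the second claim, put
$$U_0(z)=\exp\Big(-a\int\omega(u,z)\,\nu(du)\Big),\qquad U(z)=\Big(\int e^{-a\omega(u,z)/L}\nu(du)\Big)^L .$$
By (8) and Jensen's inequality,
$$\Lambda_\alpha(\nu)=\int|u|\,d\nu+\frac1a\log\int\varphi U_0,\qquad\mathbb E\Lambda_\alpha(\hat\nu)\le\int|u|\,d\nu+\frac1a\log\int\varphi U .$$
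The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$, together with (12), give
$$\log\frac{U(z)}{U_0(z)}\le\frac{2a^2}L(1+|z|)\int\psi_0\,d\nu .$$
The density $q\propto\varphi U$ is contracted, so $\int|z|q(z)\,dz\le1$ by (F4). By Jensen's inequality,
$$\log\frac{\int\varphi U}{\int\varphi U_0}=-\log\int q\,\frac{U_0}U\le\int q\log\frac U{U_0}\le\frac{4a^2}L\int\psi_0\,d\nu\le\frac{12a^2}L\Lambda_\alpha(\nu).$$
Dividing by $a$ completes the proof. $\square$

### G. Proof of Theorem 2

Assume that $R_\alpha$ and $\Gamma$ are finite. Fix a reference family and write $\Gamma$ for its value in (10); the infimum is taken at the end. We start from (16) with $B=0$.

**Step 1: Sampling.** Let $\alpha>1$. Choose $\rho=\rho(Y,F_0)$ whose objective in (9) is at most $\alpha R_\alpha/a+\tau$. The objective is a nonnegative Borel function of $(y,f',\rho)$. Such a function has a universally measurable $\tau$-optimal selector [24, Proposition 7.50], so this choice is legitimate.

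Let $L=\lceil12a/\eta\rceil$. Given $(Y,F_0)$, draw $F_1,\dots,F_L$ independently from $\rho$. Note that $\rho\ll P_F$, and that the variables $d_j(F_i,F_0,Y)$ are integrable by Lemma 3. By (F1),
$$-a\,\mathbb E\log p(Y)\le a\,\mathbb ED(\rho\|P_F)-\frac aL\sum_{i=1}^L\mathbb E\log p_{F_i}(Y).$$

**Step 2: Conditioning.** Let $W$ consist of one level-$0$ draw for each of $F_0,\dots,F_L$. By (F2), (F3), and (11),
$$H(Y)\le(L+1)\Gamma+\sum_j\mathbb EH(\kappa_j).$$
Apply Lemma 2(1) to each $F_i$ and its own draw, with this common $W$ and with $X_j(w,z)=\log\varphi(z-w)$. For $0\le i\le L$, it gives
$$\Big|\mathbb E\log p_{F_i}(Y)-\mathbb E\sum_j\int\log\varphi\big(z-\theta_j(F_i,Y)\big)\kappa_j(dz)\Big|\le18\,\Gamma .$$

**Step 3: One message.** Let $\hat\nu_j$ be the empirical law of $d_j(F_i,F_0,Y)$, $1\le i\le L$. By (F3) and (8),
$$H(\kappa_j)+\int\Big[\alpha\log\varphi(z-\theta_j(F_0,Y))-\frac aL\sum_{i=1}^L\log\varphi(z-\theta_j(F_i,Y))\Big]\kappa_j(dz)\le a\Lambda_\alpha(\hat\nu_j).$$
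Substitute these estimates into (16), and apply Lemma 3 conditionally on $(Y,F_0)$. This gives
$$\log\mathcal Z\le\alpha\tau+(1+\eta)(\alpha R_\alpha+a\tau)+\big[L+1+18(\alpha+a)\big]\Gamma .$$
The bracket is at most $12\alpha/\eta+36\alpha\le48\alpha/\eta$. Let $\tau\to0$ and $\varrho\to\infty$, and divide by $\alpha$.

For $\alpha=1$, omit $\rho$ and $F_1,\dots,F_L$. The same argument gives $\mathcal L_1\le19\,\Gamma$. $\square$

### H. Proof of Lemma 4

The triangular change of variables $y_j\mapsto y_j-\theta_j^0(y_{<j})$ is a bijection that preserves Lebesgue measure and all the quantities under study. We may therefore assume $\theta_j^0=0$. Let $A\subseteq\mathbb R^m$ be the closed support of the law of $\vartheta(F)$, and write $p_u(y)=\prod_j\varphi(y_j-u_j)$. By continuity in $u$,
$$S:=\mathcal L_1=\log\int\sup_{u\in A}p_u(y)\,dy .$$
Assume $S<\infty$, and put $\Psi(u)=\sum_j\psi_0(u_j)$.

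We use the Bernoulli theorem [20, Theorem 1.1] combined with the majorizing measure theorem [19], in the following form.

> There is a universal constant $C_2$ with the following property. Let $A'\subset\mathbb R^m$ be nonempty and bounded, let $\varepsilon$ be a vector of independent uniform signs, and let $b\ge C_2\,\mathbb E\sup_{u\in A'}\langle\varepsilon,u\rangle$. Then there are nonempty sets $V_l\subset\mathbb R^m$, with $|V_0|=1$ and $|V_l|\le2^{2^l}$, such that every $u\in A'$ can be written as $u'+u''$ with $\|u'\|_1\le b$ and $\sum_{l\ge0}2^{l/2}\operatorname{dist}_2(u'',V_l)\le b$.

**Step 1: Covering.** Take $u^1,\dots,u^K\in A$. Since $\sum_ip_{u^i}\le(\max_ip_{u^i})^{1/2}\sum_i\sqrt{p_{u^i}}$, the Cauchy–Schwarz inequality and (13) give
$$K^2\le e^S\sum_{i,l}e^{-\Psi(u^i-u^l)/12}.$$
If $S=0$, then $A$ is a single point and $\Gamma=0$. Let $S>0$ and $x=e^{-S}$. If $\Psi(u^i-u^l)>48S$ for all $i\ne l$, then $Kx\le1+(K-1)x^4$, so
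$$K\le\frac{1+x+x^2+x^3}{x(1+x+x^2)}\le\frac43e^S .$$
If $K\ge2$, this forces $e^S\ge3/2$. Hence $\log K\le2S$ in all cases. Take a maximal such family. The sets $A_i=\{u\in A:\Psi(u-u^i)\le48S\}$ then cover $A$, and in particular $A$ is compact. With $\mu_0$ uniform on the centers, $\Phi_0\le50S$.

**Step 2: Local width.** Let $z$ have independent Laplace coordinates with signs $\varepsilon$. By Jensen's inequality,
$$S\ge\mathbb E\sup_{u\in A_i-u^i}\Big\{-\sum_jg(u_j,z_j)\Big\}.$$
Moreover,
$$\mathbb E[-g(u_j,z_j)\mid\varepsilon]=\varepsilon_ju_j-2\big(|u_j|-1+e^{-|u_j|}\big)\mathbf 1\{\varepsilon_ju_j>0\}\ge\varepsilon_ju_j-2\psi_0(u_j).$$
Conditioning on $\varepsilon$ therefore yields $\mathbb E\sup_{u\in A_i}\langle\varepsilon,u\rangle\le97S$. Apply the quoted theorem to each $A_i$ with $b=97C_2S$, and call the resulting sets $V_l^i$.

**Step 3: The reference family.** Take $E'=\mathbb R^m$ and $\theta_j(c,y)=c_j$. Below, $t$ ranges over $2,4,8,\dots$. Let $\mu_t=\frac1K\sum_i\mu_t^i$. Here $\mu_t^i$ is the point mass on $V_0^i$ if $tb\le1$, and is $\sum_l2^{-l-1}\mathrm{Unif}(V_l^i)$ otherwise. In the second case, each point of $V_l^i$ has mass at least $e^{-2\cdot2^l}$.

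Fix $u=u'+u''\in A_i$. Put $e_l=\operatorname{dist}_2(u'',V_l^i)\le b$, and let $l(t)$ be the least $l$ with $t^2e_l^2\le2^l$. Since $\psi_t(x+x')\le2\psi_t(x)+2t^2x'^2$,
$$\Phi_t\le2S+2\sum_j\psi_t(u_j')+\begin{cases}2t^2b^2,&tb\le1,\\4\cdot2^{l(t)},&tb>1.\end{cases}$$
We divide by $t$ and sum the resulting geometric series.

- The first term contributes $2S$.
- The second contributes at most $8b$, because $\sum_t\psi_t(x)/t\le4|x|$.
- In the third term, the indices with $tb\le1$ contribute at most $4b$. Those with $tb>1$ and $l(t)=0$ contribute at most $8b$.
- If $l(t)=l\ge1$, then $1/t<2^{-(l-1)/2}e_{l-1}$. These indices contribute at most $16\cdot2^{(l-1)/2}e_{l-1}$, and the sum over $l$ is at most $16b$.

Thus $\Gamma\le52S+36b$, which is a universal multiple of $S$. $\square$

### I. Proof of Theorem 3

We keep the reduction and notation of Appendix H. Let $P$ be the law of $\vartheta(F)$.

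(1) For $u'\in A$, the continuous function $\log(p_{u'}/p)$ is a lower bound on $\ell$. At $y=u'$ it equals $-\log\int e^{-\|u-u'\|_1}P(du)$. Since $p>0$ everywhere, $\mathcal L_\infty\ge\epsilon_0$. Proposition 1 gives the reverse inequality.

(2) and (3). If $\mathcal L_1=\infty$, then $\Gamma=\infty$ by Theorem 2, and (2) holds. Otherwise $A$ is compact, and $R_\alpha$ and $\Gamma$ are finite. We prove that
$$\mathcal L_\alpha\ge(1-\eta)R_\alpha-\frac{36}\eta\,\Gamma .\tag{18}$$
Both claims follow from (18), Theorem 2, and $\Gamma\le C_1\mathcal L_1\le C_1\mathcal L_\alpha$.

Inequality (18) is trivial for $\alpha=1$, so let $\alpha>1$. Fix a reference family and again write $\Gamma$ for its value. Fix a point of $A$ and translate it to the origin.

**Step 1: Duality.** For laws $\rho$ on $A$ with marginals $\rho_j$, let
$$J(\rho)=D(\rho\|P)+\sum_j\Lambda_\alpha(\rho_j).$$
This functional is weakly lower semicontinuous on a compact set and is finite at $P$. It therefore has a minimizer $\rho^*$, with value $J^*$. Composing $d\rho^*/dP$ with $\vartheta$ shows that the infimum in (9), at the chosen point, is at most $J^*$.

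Define
$$q_j(z)\propto\varphi(z)\exp\Big(a\int g(u_j,z)\rho^*(du)\Big),\qquad\bar g_j(w)=\int g(w,z)q_j(z)\,dz,$$
and put $\bar g(u)=\sum_j\bar g_j(u_j)$ and $\mathcal K=\sum_jD(q_j\|\varphi)$. Each $q_j$ is contracted, and
$$\mathcal K=a\int\bar g\,d\rho^*-a\sum_j\Lambda_\alpha(\rho_j^*).$$

Let $D(\rho\|P)<\infty$ and $\rho_s=(1-s)\rho^*+s\rho$. At $s=0$, the derivative of $\sum_j\Lambda_\alpha((\rho_s)_j)$ is $\int\bar g\,d(\rho-\rho^*)$. Convexity of relative entropy and minimality of $\rho^*$ then give
$$D(\rho\|P)+\int\bar g\,d\rho\ \ge\ D(\rho^*\|P)+\int\bar g\,d\rho^*=J^*+\frac{\mathcal K}a.\tag{19}$$

**Step 2: A test distribution.** Let $\tilde q_j=(1-\eta)q_j+\eta\varphi$, which is also contracted, and let $\lambda=\eta/18$. By (F4), $\int(1+|z|)e^{2\lambda|z|}\tilde q_j(z)\,dz\le3$. Use $e^x\le1+x+x^2e^x/2$ for $x\ge0$, together with (12). For every real $w$,
$$\log\int e^{\lambda\omega(w,z)}\tilde q_j(z)\,dz\le\lambda\int\omega(w,z)\tilde q_j(z)\,dz+6\lambda^2\psi_0(w).$$
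Also by (12), $\int g(w,z)\tilde q_j(z)\,dz\ge(1-\eta)\bar g_j(w)+\eta\psi_0(w)/3$. Since $6\lambda=\eta/3$, the two terms in $\psi_0$ cancel, and
$$\log\int e^{-\lambda g(w,z)}\tilde q_j(z)\,dz\le-\lambda(1-\eta)\bar g_j(w).$$
By (F1), every law $\kappa$ on $\mathbb R$ and every $w$ satisfy
$$\int g(w,z)\,\kappa(dz)\ge(1-\eta)\bar g_j(w)-\frac{D(\kappa\|\tilde q_j)}\lambda.\tag{20}$$

**Step 3: The likelihood ratio under the test distribution.** Let $Y\sim\tilde Q=\bigotimes_j\tilde q_j$. Given $Y$, draw $F'$ from the posterior $p_f(Y)P_F(df)/p(Y)$. Let $w=\vartheta(F')$, and let $\rho_Y$ be its conditional law given $Y$. The equality case of (F1) gives
$$\mathbb E\log\frac{p_0(Y)}{p(Y)}=\mathbb ED(\rho_Y\|P)+\mathbb E\sum_jg(w_j,Y_j).$$
Let $W=C_0$ be a level-$0$ draw for $F'$. Because $\tilde Q$ is a product measure,
$$\sum_j\mathbb ED(\kappa_j\|\tilde q_j)=I(Y;W)\le\Gamma .$$
Lemma 2(1) with $X_j=g$, followed by (20), gives
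$$\mathbb E\sum_jg(w_j,Y_j)\ge(1-\eta)\,\mathbb E\bar g(w)-18\,\Gamma-\frac{18}\eta\,\Gamma .$$
Applying (19) to $\rho_Y$, we obtain
$$\mathbb E\log\frac{p_0(Y)}{p(Y)}\ge(1-\eta)\Big(J^*+\frac{\mathcal K}a\Big)-\frac{36}\eta\,\Gamma .$$

**Step 4: Conclusion.** By convexity, $D(\tilde Q\|p_0)\le(1-\eta)\mathcal K$. Hence, by (F1),
$$\alpha\mathcal L_\alpha\ge\log\int p_0\Big(\frac{p_0}p\Big)^a\ge a\,\mathbb E\log\frac{p_0(Y)}{p(Y)}-(1-\eta)\mathcal K\ge a(1-\eta)J^*-\frac{36a}\eta\,\Gamma .$$
Divide by $\alpha$, take the supremum over the chosen point of $A$, and optimize over the reference family. This proves (18). $\square$

### J. Proof of Proposition 2

Write $\Psi_f=\sum_j\psi_0(d_j(f,F,O))$ and
$$U=\mathbb E_f\Big[\sqrt{p_f(O)/p_F(O)}\;e^{\Psi_f/12}\Big].$$
Fix $f$ and $F$, and integrate $y_m,\dots,y_1$ in turn using (13). This shows that $\mathbb EU\le1$, so $U\le1/\delta$ with probability at least $1-\delta$.

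Let $\bar p=\sup_{f'}p_{f'}(O)$. Almost surely $p_F(O)\le\bar p$. By the Cauchy–Schwarz inequality,
$$e^{-\ell(F\to O)}=\mathbb E_f\frac{p_f(O)}{\bar p}\le\mathbb E_f\Big(\frac{p_f(O)}{\bar p}\Big)^{1/4}\le\mathbb E_f\Big(\frac{p_f(O)}{p_F(O)}\Big)^{1/4}\le\Big(U\cdot\mathbb E_fe^{-\Psi_f/12}\Big)^{1/2}.$$
Taking logarithms completes the proof. $\square$
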